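# Optimal Complexity of an Accelerated Newton-MR Method Under Inexact Hessian Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Roosta proved that nonconvex Newton-MR converges for every Hessian error $\varepsilon$, but their bounds are no better than those of gradient descent. We give a matrix-free variant with momentum that also tolerates every $\varepsilon$, needs no problem constants, and adapts to the modulus of continuity of the Hessian. Under their assumptions, we improve the complexity on $\theta$-Polyak-Łojasiewicz functions from $O(\varepsilon_f^{1-2/\theta}\log(1/\varepsilon_f))$ to $o(\varepsilon_f^{1-2/\theta})$ for $1<\theta<2$. If the Hessian is Lipschitz, the complexity is of order $\varepsilon_f^{1-7/(4\theta)}$ for $\theta\le 3/2$, of order $\varepsilon_f^{1/2-1/\theta}$ for $3/2\le\theta<2$, and of order $\varepsilon_g^{-7/4}$ for general nonconvex functions, with no logarithmic factors. In these three cases the number of gradients scales with $\sqrt\varepsilon$, and the Lipschitz constant of the gradient enters the leading term only for Hessian-vector products. Matching lower bounds show that both counts are optimal among deterministic methods, for every Hölder exponent of the Hessian.

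## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is a possibly nonconvex $C^2$ function with $L$-Lipschitz gradient. Values and gradients are exact. Curvature is available only through products with a matrix within distance $\varepsilon$ of the Hessian, as happens with sub-sampling or sketching. Such a product can be much cheaper than a gradient, so we count the two separately.

Lim and Roosta [1, Theorem 1 and Corollary 1] analyzed a line-search Newton method whose inner solver is MINRES. For any $\varepsilon$, it reaches gradient norm $\varepsilon_g$ in $O(\varepsilon_g^{-2})$ operations. Under the $\theta$-Polyak-Łojasiewicz (PL) condition, it reaches objective gap $\varepsilon_f$ in $O(\varepsilon_f^{1-2/\theta}\log(1/\varepsilon_f))$ operations. Their constants are at least of order $L$ however small $\varepsilon$ is, so the bounds show no gain from the Hessian.

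Faster rates are known for general nonconvex functions with Lipschitz Hessian. The $\varepsilon_g^{-3/2}$ iteration bound of cubic regularization [2] survives errors $\varepsilon=O(\sqrt{\varepsilon_g})$ [3, 4]. For fixed $\varepsilon$, bounds for regularized Newton methods contain a gradient-descent term proportional to $\varepsilon$ [5]. First-order methods attain $O(\sqrt L\,\varepsilon_g^{-7/4})$ [6], with a parameter-free extension to Hölder Hessians [7], and the Lipschitz-case rate is optimal [8, 9]. The closest result to ours is due to Adil, Bullins, Sidford and Zhang [10], who replace $\sqrt L$ by $\sqrt\varepsilon$ in the gradient count. Their method needs no function values, but it uses spectral decompositions and known constants, and their Theorem 3 loses a factor $\log^{18}$. For lazily updated exact Hessians, Chen, Liu, Luo and Zhang removed the logarithms; see the account in [11, Section 2]. Optimal rates for convex problems with inexact Hessians appear in [12].

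Under the $\theta$-PL condition and a Lipschitz gradient alone, gradient descent is an optimal deterministic first-order method [13, 14]. Its complexity for $\theta<2$ is of order $\varepsilon_f^{1-2/\theta}$. Cubic regularization with accurate Hessians is faster and changes behavior at $\theta=3/2$ [2, 15]. For $\theta=2$, tuned momentum methods accelerate locally [16, 17]. We know of no tight bound for $\theta<2$ with a smooth Hessian and a fixed Hessian error.

*Our aim is a single matrix-free method that is optimal both in gradient evaluations and in total operations, without knowing $\varepsilon$ or any constant of $f$.* Suppose the Hessian is $L_H$-Lipschitz, $0<\varepsilon\le L$, and the tolerance is small. Let $\Delta$ be the initial gap and $\mu$ the PL constant. We obtain the following orders, where $a=\varepsilon$ for evaluations and $a=L$ for operations.

| Problem | Bound in [1] (no $L_H$ needed) | Upper and lower bound here |
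|---|---|---|
| $\theta$-PL, $1\le\theta<3/2$ | $\varepsilon_f^{1-2/\theta}\log(1/\varepsilon_f)$ | $\sqrt a\,L_H^{1/4}\mu^{-7/8}\varepsilon_f^{1-7/(4\theta)}$ |
| $\theta$-PL, $3/2<\theta<2$ | $\varepsilon_f^{1-2/\theta}\log(1/\varepsilon_f)$ | $\sqrt{a/\mu}\,\varepsilon_f^{1/2-1/\theta}$ |
| General nonconvex | $\varepsilon_g^{-2}$ | $\sqrt a\,L_H^{1/4}\Delta\,\varepsilon_g^{-7/4}$ |

The PL rows and their extension to Hölder Hessians are the main contribution. In the last row, the operation count alone and the lower bound are known [6, 8]. What we add there is the $\sqrt\varepsilon$ evaluation count without logarithms, attained together with the optimal operation count and without tuning. We also improve the PL bound of [1] with no additional smoothness (Corollary 2).

Section 2 describes the method. Sections 3.1 and 3.2 bound its iterations and operations, and Section 3.3 proves the lower bounds. Section 4 concludes, and the appendix proves a lemma on MINRES.

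### Notation

Norms are Euclidean or spectral. We write $g=\nabla f$, $H=\nabla^2f$, $g_0=g(x_0)\ne0$, $f^\star=\inf f$ and $\Delta=f(x_0)-f^\star$. The Krylov subspace of degree $t$ is $\mathcal K_t(M,b)$. We set $t_+=\max\{t,0\}$ and $\log_+t=(\log_2t)_+$. The letters $c,C$ denote positive absolute constants.

An *evaluation* computes $f$ and $g$ at one point. A *product* multiplies one vector by an inexact Hessian. An *operation* is either of these.

### Definitions

**Definition 1 ($\theta$-PL condition).** For $\theta\in[1,2]$ and $\mu>0$, the function $f$ is $\theta$-PL if
$$\|g(x)\|^2\ge2\mu\,(f(x)-f^\star)^{2/\theta}\quad\text{whenever } f(x)\le f(x_0).$$

This is weaker than the global condition in [1]. The restriction matters: for $\theta<2$, only constant functions satisfy the global condition and have a Lipschitz gradient [14, Theorem 2.1].

**Definition 2 (Approximate optimality).** A point $x$ is *$\varepsilon_f$-optimal* if $f(x)-f^\star\le\varepsilon_f$, and *$\varepsilon_g$-stationary* if $\|g(x)\|\le\varepsilon_g$. In upper bounds we assume $\varepsilon_f<\Delta$ and $\varepsilon_g<\|g_0\|$.

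**Definition 3 (Inexact Hessian).** $\bar H(x)$ is any symmetric matrix with $\|\bar H(x)-H(x)\|\le\varepsilon$, where $\varepsilon\ge0$.

## 2 Accelerated Newton-MR with Inexact Hessian

One iteration, called a *sweep*, follows the frictionless motion $\ddot y=-g(y)$ from rest for a time $T$. If $f$ decreases little, the velocity stays small, and so does the time average of the gradient. Each time step is implicit and is approximated by one inexact Newton step. The admissible step length then depends on the Hessian error instead of $L$.

Several ingredients come from earlier work. Frictionless momentum with averaging is used by Marumo and Takeda [7], following the restart analysis of Li and Lin [6]. The relative error test is of the type used by Monteiro and Svaiter [18]. Turning a violation of convexity into descent is due to Carmon et al. [19]. Separating two oracle costs by an inner solve is the principle of gradient sliding [20].

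The inner solver is MINRES [21] with curvature detection, as in [1, 22], but with different stopping tests.

**Algorithm 1: MINRES$(M,b)$.** If $b=0$, return $(0,\mathtt{SOL})$. Otherwise, for $t=1,2,\dots$:

1. Perform Lanczos step $t$, which costs one product with $M$. It gives the tridiagonal compression of $M$ to $\mathcal K_t(M,b)$.
2. If the compression has an eigenvalue at most $1/2$, return a corresponding unit Ritz vector with type $\mathtt{LC}$ (limited curvature).
3. Let $s$ minimize $\|Ms-b\|$ over $\mathcal K_t(M,b)$. If $\|Ms-b\|\le\|s\|/4$, return $(s,\mathtt{SOL})$.

**Lemma 1.** *For every symmetric $M$, Algorithm 1 stops within $1+\sqrt{6\|M\|}$ products.*

The proof is in the appendix. Comparing the residual with $\|s\|$ is what avoids a logarithm.

A sweep receives a point $x$, a gradient level $\gamma>0$ and a horizon $T>0$. Put
$$\rho=\gamma T^2,\qquad D=\frac{\gamma^2T^2}{16}=\frac{\rho^2}{16T^2}.$$

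**Condition 1 (Sufficient decrease).** A point $w$ is *sufficient* if $f(w)\le f(x)-D$.

**Condition 2 (Concavity).** A pair $(v,w)$ is *concave* if
$$f(v)<f(w)+\langle g(w),v-w\rangle-\frac{\|v-w\|^2}{12T^2}.$$

For $u\ne0$, let $\mathrm{Probe}(y,u)$ be whichever of $y\pm2\rho u/\|u\|$ has the smaller value of $f$. Let $\mathrm{Escape}(u)$ be $\mathrm{Probe}(x,u)$ if that point is sufficient, and $x$ otherwise.

**Algorithm 2: Sweep$(x,\gamma,T)$.** Set $B=\bar H(x)$, $y=x$, $p=0$, $t=0$ and $h=T$. While $t<T$, perform the following *pass*.

1. Set $z=y+hp$ and $(s,\mathtt{Type})=\mathrm{MINRES}(I+h^2B,\,-h^2g(z))$. Set $u=s$ for type $\mathtt{LC}$, and $u=hp+s$ for type $\mathtt{SOL}$.
2. If the type is $\mathtt{LC}$ or $\|u\|>2\rho$, compute $\mathrm{Probe}(y,u)$. Return it if it is sufficient; if it is not, halve $h$ and end the pass.
3. If $\|s+h^2g(y+u)\|>\|s\|/2$, halve $h$ and end the pass.
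4. If $y+u$ is sufficient, return it. Otherwise, if $(y,y+u)$ is concave, return $\mathrm{Escape}(u)$.
5. *Accept* the step: set $y\leftarrow y+u$, then $p\leftarrow p-hg(y)$ and $t\leftarrow t+h$.

Let $y_i,p_i,h_i,s_i,u_i$ be the values at the end of the $i$th accepted step, with $y_0=x$ and $p_0=0$. After the loop, form $\bar y=T^{-1}\sum_{i\ge1}h_iy_i$. If some pair $(y_i,\bar y)$ is concave, return $\mathrm{Escape}(y_i-\bar y)$. Otherwise return $\bar y$.

Both $t$ and $T$ are always integer multiples of $h$. Hence $t+h\le T$ at the start of each pass, and $\sum_ih_i=T$ if the loop finishes.

**Algorithm 3: Accelerated Newton-MR.** Choose $x_0$ and any $T_0>0$, and set $\gamma=\|g_0\|/2$. For $k=0,1,\dots$:

1. Set $x_{k+1}=\mathrm{Sweep}(x_k,\gamma,T_k)$.
2. If $x_{k+1}$ is sufficient, call the iteration *successful* and set $T_{k+1}=2T_k$. Otherwise set $T_{k+1}=T_k/2$.
3. If $\|g(x_{k+1})\|\le\gamma$, halve $\gamma$.

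Each iteration uses one Hessian estimate. Unlike the method of [1], this one uses momentum and shifts the estimate by $h^{-2}I$. Our bounds are for Algorithm 3 and are not claimed for the method of [1].

## 3 Theoretical Analyses

The standing assumption is the same as in [1].

**Assumption 1.** $f$ is $C^2$ and bounded below, and $\|H(x)\|\le L$ for all $x$.

In particular $\|g_0\|^2\le2L\Delta$. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,2L]$ such that $\omega(r)/r$ is nonincreasing and
$$\|H(y)-H(x_k)\|\le\omega(r)\quad\text{for every iterate }x_k\text{ and all }\|y-x_k\|\le r.$$
The constant $2L$ is always a modulus. The algorithm does not use $\omega$, so the bounds below hold for all moduli at once. Define
$$\lambda(\gamma)=\inf\{\lambda>0:\ \omega(\gamma/\lambda)\le\lambda\}\le2L.$$
Monotonicity of $\omega$ gives
$$\omega(\gamma/\lambda)\le\lambda\ \text{ for }\lambda>\lambda(\gamma),\qquad \lambda(\gamma)\le\lambda(b\gamma)\le b\lambda(\gamma)\ \text{ for }b\ge1.\tag{1}$$
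If $\omega(0+)=0$, then $\lambda(0+)=0$. If $H$ is $\nu$-Hölder with constant $L_H$, where $0<\nu\le1$, we take $\omega(r)=\min\{L_Hr^\nu,2L\}$. Then
$$\lambda(\gamma)\le\Lambda(\gamma):=(L_H\gamma^\nu)^{1/(1+\nu)}.$$
In this case we also write $\theta_\nu=(2+\nu)/(1+\nu)$.

### 3.1 Iteration Complexity

Lemmas 2–4 concern one sweep started at an iterate $x$. The first uses only the inequalities that the sweep tests.

**Lemma 2.** *At any time during a sweep, the accepted steps satisfy*
$$\|p_i\|\le\gamma T/2,\qquad\sum_i\|u_i\|\le\rho/2,\qquad f(y_i)\le f(x)+D/3.$$
*If the loop finishes and no pair $(y_i,\bar y)$ is concave, then $f(\bar y)\le f(x)$.*

*Proof.* Put $e_i=s_i+h_i^2g(y_i)$. Then $\|e_i\|\le\|s_i\|/2$ and $u_i=h_ip_{i-1}+s_i=h_ip_i+e_i$. Expanding $p_i=p_{i-1}-h_ig(y_i)$ gives
$$\langle g(y_i),u_i\rangle+\tfrac12\|p_i\|^2-\tfrac12\|p_{i-1}\|^2=\frac{\|e_i\|^2-\|s_i\|^2}{2h_i^2}\le-\frac{3\|e_i\|^2}{2h_i^2}.\tag{2}$$
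The pair $(y_{i-1},y_i)$ is not concave, so
$$f(y_i)-f(y_{i-1})\le\langle g(y_i),u_i\rangle+\frac{\|u_i\|^2}{12T^2}.\tag{3}$$
With sums running over the steps accepted so far, define
$$E_i=\tfrac12\|p_i\|^2+\frac{3\|e_i\|^2}{2h_i^2},\qquad W=\frac1T\sum_i\frac{\|u_i\|^2}{h_i}.$$
Cauchy–Schwarz gives $\|u_i\|^2/h_i^2\le(2+\frac23)E_i\le3E_i$, which proves the first inequality below. Summing (2) and (3) up to step $i$, and using that all step lengths are at most $T$, proves the second:
$$W\le\frac3T\sum_ih_iE_i,\qquad E_i\le f(x)-f(y_i)+\frac W{12}.\tag{4}$$

No accepted point is sufficient, so $\max_iE_i\le D+\frac14\max_iE_i$. Hence $E_i\le4D/3$ and $W\le4D=\gamma^2T^2/4$. The bounds on $p_i$ and $f(y_i)$ follow. Also $\sum_i\|u_i\|\le T\sqrt W\le\rho/2$ by Cauchy–Schwarz.

For the last claim, note that $\|y_i-\bar y\|\le T\sqrt W$. Average the non-concavity inequalities for $(y_i,\bar y)$ with weights $h_i/T$. The linear terms cancel, and (4) gives
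$$f(\bar y)\le\frac1T\sum_ih_if(y_i)+\frac W{12}\le f(x)-\frac W3+\frac W6\le f(x).\qquad\square$$

By Lemma 2, every point evaluated in a sweep lies in the ball $\mathcal B$ of radius $3\rho$ about $x$. On this ball,
$$\|H-B\|\le\delta:=\varepsilon+\omega(3\rho).$$

**Lemma 3.** *A pass with $h^2\delta\le1/4$ does not halve $h$. Consequently $h\ge T/\max\{1,4T\sqrt\delta\}$ throughout, and the sweep terminates.*

*Proof.* For type $\mathtt{SOL}$, let $r=(I+h^2B)s+h^2g(z)$, so that $\|r\|\le\|s\|/4$. If Step 3 is reached, then $y+u=z+s$ and
$$\|s+h^2g(z+s)\|\le\|r\|+h^2\|g(z+s)-g(z)-Bs\|\le\|s\|/2.$$
So Step 3 does not halve $h$.

Suppose Step 2 computes a probe. Put $\hat u=u/\|u\|$, $\alpha=\langle g(y),\hat u\rangle$ and $\beta=\langle\hat u,B\hat u\rangle$. We claim that
$$\beta\le-\frac3{8h^2}+\frac{|\alpha|}{2\rho}.\tag{5}$$
For type $\mathtt{LC}$, this follows from $1+h^2\beta\le1/2$.

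For type $\mathtt{SOL}$, we have $\|u\|>2\rho\ge4h\|p\|$, so $\|s\|\le\frac54\|u\|$. The vector $\xi=g(z)-g(y)-hBp$ has norm at most $\delta h\|p\|$, and
$$h^2\big(g(y)+Bu\big)=-u+(hp+r-h^2\xi).$$
The last bracket has norm at most $(\frac14+\frac5{16}+\frac1{16})\|u\|=\frac58\|u\|$. The inner product with $\hat u$ gives $\alpha+\beta\|u\|\le-3\|u\|/(8h^2)$, which implies (5).

Taylor's theorem and (5) now give
$$f(\mathrm{Probe}(y,u))\le f(y)-2\rho|\alpha|+2\rho^2(\beta+\delta)\le f(y)-\frac{\rho^2}{4h^2}\le f(y)-4D.$$
Since $f(y)\le f(x)+D/3$, the probe is sufficient and is returned. $\square$

**Lemma 4.** *The output $x^+$ satisfies $f(x^+)\le f(x)$ and $\|x^+-x\|\le3\rho$. If $T^2\omega(3\rho)\le1/16$, then $x^+$ is sufficient or $\|g(x^+)\|\le\gamma$.*

*Proof.* The first sentence follows from Lemma 2. Assume $T^2\omega(3\rho)\le1/16$.

Suppose a concave pair is found, and let $\hat u$ be its unit direction. By Taylor's theorem, $\langle\hat u,H\hat u\rangle<-1/(6T^2)$ at some point of $\mathcal B$. Any two Hessians on $\mathcal B$ differ by at most $1/(8T^2)$, so $\langle\hat u,H\hat u\rangle\le-1/(24T^2)$ on all of $\mathcal B$. The probe from $x$ therefore decreases $f$ by at least $\rho^2/(12T^2)\ge D$.

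The only remaining case is that $\bar y$ is returned. We have
$$\|g(y_i)-g(\bar y)-H(x)(y_i-\bar y)\|\le\omega(3\rho)\rho/2\le\gamma/32.$$
Average with weights $h_i/T$. The terms containing $H(x)$ cancel, and $\sum_ih_ig(y_i)$ is minus the final value of $p$. Thus $\|g(\bar y)\|\le\gamma/2+\gamma/32$. $\square$

For $j\ge1$, *stage $j$* consists of the iterations run with $\gamma=\gamma_j:=2^{-j}\|g_0\|$. It starts at a point with $\|g\|\le2\gamma_j$ and ends at one with $\|g\|\le\gamma_j$. The gap at its start is at most $\Delta_j$, where we take
$$\Delta_j=\Delta\ \text{ in general},\qquad\Delta_j=\min\{\Delta,(2\gamma_j^2/\mu)^{\theta/2}\}\ \text{ in the $\theta$-PL case}.$$
Set
$$Q_j=\Delta_j/\gamma_j^2,\qquad\lambda_j=\lambda(\gamma_j)+1/Q_j,\qquad n_j=\lambda_jQ_j=1+\lambda(\gamma_j)Q_j.$$
In both cases $Q_1=4\Delta/\|g_0\|^2\ge2/L$ and $Q_j\le Q_{j+1}\le4Q_j$. With (1), this gives
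$$\lambda_j/4\le\lambda_{j+1}\le\lambda_j\le3L.\tag{6}$$
The initial horizon affects only an additive term that is independent of the tolerance:
$$\ell_0=T_0\sqrt{L+\varepsilon}+\log_+\frac{\sqrt\Delta}{T_0\|g_0\|}.$$

**Theorem 1.** *Under Assumption 1, for any $\varepsilon\ge0$ and any modulus, Algorithm 3 completes its first $J$ stages within $C\big(\sum_{j\le J}n_j+\ell_0\big)$ iterations.*

*Proof.* Put $\tau_j=1/(4\sqrt{\lambda_j})$. By (1),
$$\omega(3\gamma_jT^2)\le\lambda_j\quad\text{for }T\le\tau_j.\tag{7}$$
By Lemma 4, an iteration of stage $j$ with $T\le\tau_j$ is therefore successful or ends the stage. Call a successful iteration *short* if $T\le\tau_j/4$, and *long* otherwise. The counts below hold for any finite initial part of the first $J$ stages, so they also show that these stages end.

*Long successes.* Each decreases $f$ by at least $\gamma_j^2/(4096\lambda_j)$. Stage $j$ contains at most $4096n_j$ of them.

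*Short successes.* Consider $P=\log_+(\tau_j/(2T))$ for the current $j$ and $T$. Initially $P\le\ell_0$, because $\tau_1\le\sqrt{Q_1}/4$. Doubling $T$ never increases $P$, and lowers it by one after a short success. Halving a horizon $T>\tau_j$ leaves $P=0$. Any other halving ends a stage and raises $P$ by at most one. By (6), moving to the next stage also raises $P$ by at most one. Hence there are at most $\ell_0+2J$ short successes.

*Unsuccessful iterations.* Pair an unsuccessful iteration of horizon $T$ with the latest earlier success of horizon $T/2$, if there is one. Moves from $T/2$ to $T$ alternate with moves from $T$ to $T/2$, so no success is used twice. For the same reason, the unpaired iterations have distinct horizons in $\{T_0,T_0/2,\dots\}$. Each of them ends a stage or has $T>\tau_j\ge1/(4\sqrt{3L})$. Their number is at most $J+1+\log_+(4T_0\sqrt{3L})$.

Since $n_j\ge1$, these counts prove the theorem. $\square$

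### 3.2 Operation Complexity

**Lemma 5.** *A sweep uses at most $C\big(1+T\sqrt{\varepsilon+\omega(3\rho)}\big)$ evaluations and at most $C\big(1+T\sqrt{L+\varepsilon+\omega(3\rho)}\big)$ operations.*

*Proof.* Let $m=\max\{1,4T\sqrt\delta\}$. The values of $h$ in passes that accept or return sum to at most $T$, so Lemma 3 allows at most $m$ such passes. At most $\log_2m$ passes halve $h$, and their values of $h$ sum to at most $2T$.

Each pass uses at most four evaluations, and at most four more occur outside the loop. By Lemma 1, a pass uses at most $4+3h\sqrt{L+\varepsilon}$ products. The totals are at most $8m+4$ evaluations and $8m+9T\sqrt{L+\varepsilon}$ products. $\square$

In the rest of this subsection, each statement about $(\mathcal N,a)$ holds for both of the pairs
$$(\mathcal N,a)=(\text{number of evaluations},\ \varepsilon),\qquad(\mathcal N,a)=(\text{number of operations},\ L+\varepsilon).$$

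**Theorem 2.** *Under the assumptions of Theorem 1, the first $J$ stages satisfy*
$$\mathcal N\le C\Big(\ell_0+\sum_{j\le J}\big(n_j+\sqrt{a\,n_jQ_j}\big)\Big).\tag{8}$$

*Proof.* By Lemma 5 and Theorem 1, it suffices to sum
$$\psi(\gamma,T)=T\sqrt{a+\omega(3\gamma T^2)}$$
over the iterations. This function is nondecreasing in $\gamma$, and $\psi(\gamma,T)/T^2$ is nonincreasing in $T$. We use the classification from the proof of Theorem 1.

For a long success in stage $j$, comparison with the horizon $\tau_j/4$ and (7) give $\psi\le16T^2\sqrt{\lambda_j(a+\lambda_j)}$. The successes of that stage satisfy $\sum T^2\le16Q_j$. So its long successes contribute at most $256\sqrt{n_j^2+an_jQ_j}$.

Within a stage, a non-final iteration either doubles $T$ or leaves $T>\tau_j/2$. The short successes of the stage therefore have distinct horizons. They contribute at most
$$\tfrac12\tau_j\sqrt{a+\lambda_j}=\tfrac18\sqrt{1+aQ_j/n_j}.$$

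A paired iteration has twice the horizon of its partner and no larger $\gamma$, so it contributes at most four times as much. The unpaired iterations contribute at most $2T_0\sqrt{a+2L}\le4\ell_0$. $\square$

**Corollary 1 (General nonconvex functions).** *Let $Q=\Delta/\varepsilon_g^2$ and $n=1+\lambda(\varepsilon_g)Q$. Algorithm 3 produces an $\varepsilon_g$-stationary iterate with*
$$\mathcal N\le C\Big(n+\sqrt{anQ}+\log_+\frac{\|g_0\|}{\varepsilon_g}+\ell_0\Big).$$

*Proof.* Let $J$ be the first index with $\gamma_J\le\varepsilon_g$. Then $Q_j\le4^{j-J+1}Q$, and $\lambda(\gamma_j)\le2^{J-j}\lambda(\varepsilon_g)$ by (1). Hence $n_j\le1+2^{j-J+2}(n-1)\le4n$. Sum the geometric series in (8). $\square$

For a Lipschitz Hessian and $\varepsilon_g\le L_H^{1/3}\Delta^{2/3}$, the number of evaluations is thus at most
$$C\Big(\sqrt{L_H}\,\Delta\,\varepsilon_g^{-3/2}+\sqrt\varepsilon\,L_H^{1/4}\Delta\,\varepsilon_g^{-7/4}+\log_+\frac{\|g_0\|}{\varepsilon_g}+\ell_0\Big).$$

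The next result needs nothing beyond the hypotheses of [1].

**Corollary 2 ($\theta$-PL functions).** *Let $f$ be $\theta$-PL and satisfy Assumption 1. The cost of producing an $\varepsilon_f$-optimal iterate satisfies*
$$\mathcal N\le C\ell_0+\frac{C\sqrt{L(L+\varepsilon)}}\mu\cdot\begin{cases}\varepsilon_f^{1-2/\theta}/(2-\theta),&\theta<2,\\ 1+\log(\Delta/\varepsilon_f),&\theta=2.\end{cases}\tag{9}$$
*Moreover, for fixed $f,x_0,T_0,\varepsilon$, as $\varepsilon_f\to0$,*
$$\mathcal N=o\big(\varepsilon_f^{1-2/\theta}\big)\quad\text{if }1<\theta<2,$$
$$\mathcal N\le C\sqrt{1+a/\mu}\,\log(1/\varepsilon_f)+O(1)\quad\text{if }\theta=2.$$

*Proof.* Put
$$\gamma_f=\sqrt{2\mu}\,\varepsilon_f^{1/\theta},\qquad Q=\frac{\varepsilon_f}{\gamma_f^2}=\frac{\varepsilon_f^{1-2/\theta}}{2\mu}.\tag{10}$$
Let $J$ be the first index with $\gamma_J\le\gamma_f$. The iterates stay in the initial sublevel set, so stage $J$ ends at an $\varepsilon_f$-optimal point. Since $\gamma_J>\gamma_f/2$,
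$$Q_j\le(2/\mu)^{\theta/2}\gamma_j^{\theta-2}\le4\cdot2^{-(2-\theta)(J-j)}Q.\tag{11}$$

By (6), term $j$ of (8) is at most $C\sqrt{L(L+\varepsilon)}\,Q_j$. For $\theta<2$, summing (11) proves (9). For $\theta=2$, we have $Q_j=\min\{\Delta/\gamma_j^2,2/\mu\}$. The terms with $\gamma_j^2\ge\mu\Delta/2$ sum to at most $C/\mu$, and at most $C(1+\log(\Delta/\varepsilon_f))$ terms remain. This proves (9) for $\theta=2$.

Now let $\theta>1$. We first show that the iterates are bounded. An iteration moves by at most $3\gamma T^2$. Over the successes of stage $j$, these bounds sum to at most
$$48\Delta_j/\gamma_j\le48(2/\mu)^{\theta/2}\gamma_j^{\theta-1},$$
which is summable in $j$. Paired iterations add at most four times the resulting sum, and unpaired ones add at most $4\gamma_1T_0^2$. So all iterates lie in a compact ball $X$ that does not depend on the Hessian estimates.

Define
$$\omega_0(r)=\sup\{\|H(y)-H(x)\|:x\in X,\ \|y-x\|\le r\},\qquad\omega(r)=\sup_{b\ge1}\frac{\omega_0(br)}b.$$
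Then $\omega$ is a modulus. Continuity of $H$ gives $\omega_0(0+)=0$, and since $\omega_0\le2L$, also $\omega(0+)=0$. Thus $\lambda(\gamma_j)\to0$.

If $\theta<2$, then $Q_j\to\infty$ and $\lambda_j\to0$. Term $j$ of (8) equals $(\lambda_j+\sqrt{a\lambda_j})Q_j$, so the sum is $o(Q)$ by (11). If $\theta=2$, then $Q_j\le2/\mu$, and $n_j\le2$ for all large $j$. The claim follows from $J=\frac12\log_2(1/\varepsilon_f)+O(1)$. $\square$

**Remark 1.** For $\varepsilon\le L$, (9) is the rate of gradient descent. The two asymptotic bounds go beyond it. They hold for each fixed function and are not uniform over the class, so they are consistent with the lower bounds in [13, 14].

With a Hölder Hessian the improvement is polynomial and uniform.

**Corollary 3 ($\theta$-PL functions with Hölder Hessian).** *In addition, let $H$ be $\nu$-Hölder, $\theta<2$, $a>0$ and $\Delta\le\Delta_0$. Take $\gamma_f,Q$ from (10) and $n=1+\Lambda(\gamma_f)Q$. For $\varepsilon_f$ below a threshold depending only on $L,L_H,\nu,\mu,\theta,\varepsilon,\Delta_0,T_0$,*
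$$\mathcal N\le\frac C{2-\theta}\sqrt{anQ}.$$
*The dependence on $\varepsilon_f$ is*
$$\varepsilon_f^{\,1-\frac{4+3\nu}{(2+2\nu)\theta}}\ \text{ for }\theta\le\theta_\nu,\qquad\varepsilon_f^{\,\frac12-\frac1\theta}\ \text{ for }\theta\ge\theta_\nu.$$

*Proof.* Here $O(\cdot)$ may depend on the listed parameters. By (11),
$$n_j\le1+\kappa\gamma_j^{\theta-\theta_\nu},\qquad\kappa=L_H^{1/(1+\nu)}(2/\mu)^{\theta/2},$$
and this bound is at most $4n$ when $j=J$. If $\theta\le\theta_\nu$, it follows that $n_j\le4n$ for all $j\le J$. If $\theta>\theta_\nu$, then $n_j\le2$ unless $\kappa^{-1/(\theta-\theta_\nu)}<\gamma_j\le\sqrt{2L\Delta_0}$, and those stages contribute $O(1)$ to (8). In both cases, (8) and (11) give
$$\mathcal N\le\frac C{2-\theta}\sqrt{anQ}+C(nJ+\ell_0)+O(1).$$

The PL inequality and $\varepsilon_f<\Delta$ give $\Delta/\|g_0\|^2\le Q$. Hence both $J$ and $\ell_0$ are $O(\log(1/\varepsilon_f))$. The ratio $n/Q=1/Q+\Lambda(\gamma_f)$ decays like a positive power of $\varepsilon_f$, so the first term dominates. The exponents follow because $\Lambda(\gamma_f)Q$ is a constant multiple of $\varepsilon_f^{1-\theta_\nu/\theta}$. $\square$

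### 3.3 Lower Bounds

Fix $L,L_H,\Delta_0>0$, $0<\nu\le1$ and $0<\varepsilon\le L$. Consider functions in any dimension that satisfy Assumption 1, have a $\nu$-Hölder Hessian with constant $L_H$, and have gap at most $\Delta_0$ at $x_0=0$. We treat two tasks.

- **Stationarity.** Find an $\varepsilon_g$-stationary point. Here $Q=\Delta_0/\varepsilon_g^2$ and $n=1+\Lambda(\varepsilon_g)Q$.
- **PL minimization.** Given that $f$ is also $\theta$-PL, with fixed $\theta\in[1,2)$ and $\mu$, find an $\varepsilon_f$-optimal point. Here $Q,n$ are as in Corollary 3.

**Theorem 3.** *For either task and every sufficiently small tolerance, every deterministic algorithm needs, in the worst case,*

1. *at least $c\sqrt{\varepsilon nQ}$ evaluations, even if products are free;*
2. *at least $c\sqrt{LnQ}$ operations, even if the Hessian is exact.*

*Thus Algorithm 3 is optimal in both counts at once, up to a factor that is absolute for stationarity and depends only on $\theta$ for PL minimization.*

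The construction combines the block-chain idea of Zhou [8] with monotone gates as in [9, 23]. The additional requirement here is a PL inequality on the entire sublevel set.

**Lemma 6.** *There is an absolute constant $C_0\ge1$ with the following property. For integers $N,m\ge1$ and $K=\lceil N/2\rceil m$, there are a $C^2$ function $F$ on $\mathbb R^{3mN}$ and coordinate subspaces $\{0\}=V_0\subset\dots\subset V_K$ such that:*

*(a) $\|\nabla^2F\|\le C_0m^2$, and $\nabla^2F$ is $\nu$-Hölder with constant $C_0$. If $N=1$, then $\nabla^2F$ is constant.*

*(b) $\min F=0$ and $F(0)\le N$. On $\{F\le N\}$ we have $F\le N(200\|\nabla F\|)^\theta$ for $1\le\theta\le\theta_\nu$. If $N=1$, this holds for $1\le\theta\le2$.*

*(c) On $V_K$, $F\ge N/6$ and $\|\nabla F\|>1/200$.*

*(d) If $q<K$ and $w,w'\in V_q$, then $\nabla F(w)$ and $\nabla^2F(w)w'$ lie in $V_{q+1}$.*

*Proof.* Let $A$ be $9m^2/4$ times the Laplacian of the path on $3m$ vertices. Then $\|A\|\le9m^2$, its kernel consists of the constant vectors, and its smallest positive eigenvalue is $9m^2\sin^2(\pi/(6m))\ge1$. Let $e_{\rm in}$ and $e_{\rm out}$ be the indicator vectors of the first and last $m$ vertices, scaled to unit norm.

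For $w=(w_1,\dots,w_N)$ with $w_i\in\mathbb R^{3m}$, put $u_i=\langle e_{\rm in},w_i\rangle$, $v_i=\langle e_{\rm out},w_i\rangle$ and $v_0=1$. Define
$$F(w)=\tfrac12\sum_i\langle w_i,Aw_i\rangle+U(u,v).$$
If $N=1$, take $U=\frac12(1-u_1)^2$. If $N\ge2$, fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$, and take
$$U=\sum_{i=1}^N\big[\chi(u_i)+1-\Psi(v_{i-1})(1-\phi(u_i))\big],$$
$$\chi(t)=\int_t^\infty\Psi(-s)\,ds,\qquad\phi(t)=\frac14\int_t^\infty\Psi(s+1)(1-s)_+^{1+\nu}\,ds.$$
Since $0\le\phi\le2/3$, all summands are nonnegative. In both cases $F(0)\le N$, and $F=0$ when all blocks are constant with $u_i=v_i=1$.

*Smoothness.* The map from $w$ to $(u_i,v_i)_{i=1}^N$ has orthonormal rows. The Hessian of $U$ is block diagonal in the pairs $(v_{i-1},u_i)$. Each block is bounded and $\nu$-Hölder with an absolute constant. This proves (a).

*The chain.* For $q=(i-1)m+l$ with $1\le l\le m$, let $V_q$ be spanned by all blocks before $i$ and the first $m+l$ coordinates of block $i$. On $V_q$ we have $v_i=0$, and all later blocks vanish. The matrix $A$ is tridiagonal and $\Psi(0)=\Psi'(0)=\chi'(0)=0$, so $\nabla F(V_q)\subset V_{q+1}$. Also $\nabla F(0)\in V_1$. Differentiating along $V_q$ proves (d).

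*A gradient estimate.* Let $G=\|\nabla F(w)\|$, $\alpha_i=-\partial U/\partial u_i$ and $\beta_i=-\partial U/\partial v_i$. Block $i$ of the gradient is $Aw_i-\alpha_ie_{\rm in}-\beta_ie_{\rm out}$; call its norm $G_i$. If $N\ge2$, then $\alpha_i,\beta_i\ge0$. If $N=1$, then $\beta_1=0$. In either case, the inner product with the unit constant vector gives $|\alpha_i|+|\beta_i|\le\sqrt3\,G_i$. Hence $\|Aw_i\|\le3G_i$. Since $e_{\rm in}-e_{\rm out}$ is orthogonal to $\ker A$,
$$\tfrac12(u_i-v_i)^2\le\langle w_i,Aw_i\rangle\le\|Aw_i\|^2\le9G_i^2.\tag{12}$$

*The case $N=1$.* The last estimates give $F\le6G^2$. On $\{F\le1\}$ this implies $F\le(\sqrt6\,G)^\theta$, proving (b). On $V_K$ we have $v_1=0$, so (12) gives $F\ge u_1^2/4+(1-u_1)^2/2\ge1/6$. Then $G\ge1/6$, proving (c).

*The case $N\ge2$.* Suppose $G\le1/200$. If $v_{i-1}\ge1/2$, then
$$\Psi(-u_i)+\tfrac14\Psi(u_i+1)(1-u_i)_+^{1+\nu}=\alpha_i\le2G\le1/100.$$
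The left side is at least $1$ for $u_i\le-1/2$, and at least $1/64$ for $-1/2\le u_i\le3/4$. Thus $u_i>3/4$, and (12) gives $v_i\ge1/2$. By induction, this holds for every $i$. Therefore
$$U=\sum_i\phi(u_i),\qquad\phi(u_i)=\frac{(4\alpha_i)^{\theta_\nu}}{4(2+\nu)}\le8G^{\theta_\nu}.$$
So $F\le\frac92G^2+8NG^{\theta_\nu}\le13NG^\theta$, which proves (b) when $G\le1/200$. When $G>1/200$, (b) is immediate.

On $V_K$ we have $v_i=0$ for all $i\ge\lceil N/2\rceil$. The induction just given forces $G>1/200$. Also, $\lfloor N/2\rfloor$ summands of $U$ are at least one. This proves (c). $\square$

*Proof of Theorem 3.* For stationarity, put $(D,\gamma)=(\Delta_0,\varepsilon_g)$. For PL minimization, put $D=7\varepsilon_f\le\Delta_0$ and $\gamma=\sqrt{2\mu}\,D^{1/\theta}$. Let $Q'=D/\gamma^2$. In both cases $Q'\ge Q/7$ and $1+\Lambda(\gamma)Q'\ge n/7$.

Take $a=\varepsilon$ for part 1 and $a=L$ for part 2. With $C_1=200^3C_0$, choose
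$$N=\max\Big\{1,\Big\lfloor\frac{\Lambda(\gamma)Q'}{C_1}\Big\rfloor\Big\},\qquad m=\Big\lfloor\sqrt{\frac{aQ'}{C_1N}}\Big\rfloor.$$
As the tolerance tends to zero, $N/Q'\to0$. So eventually $m\ge1$ and
$$K\ge Nm/2\ge c\sqrt{anQ}.$$
In the PL task with $\theta>\theta_\nu$, we have $\Lambda(\gamma)Q'\to0$, so eventually $N=1$.

For a matrix $R$ with $3mN$ orthonormal columns, define
$$f(x)=\frac DN\,F\Big(\frac{200N\gamma}D\,R^\top x\Big).$$
By Lemma 6(a), $\|H\|\le C_1Nm^2/Q'\le a$. The Hessian is constant if $N=1$. Otherwise its Hölder constant is at most
$$C_1L_H\Big(\frac N{\Lambda(\gamma)Q'}\Big)^{1+\nu}\le L_H.$$
The initial gap is at most $D$, and $\|g\|=200\gamma\|\nabla F\|$. In the PL task, Lemma 6(b) gives
$$f\le D\,(\|g\|/\gamma)^\theta=\big(\|g\|^2/(2\mu)\big)^{\theta/2}$$
on the initial sublevel set. Thus $f$ is admissible. By Lemma 6(c), no point with $R^\top x\in V_K$ solves the task.

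In part 1 take $\bar H\equiv0$, which is allowed because $\|H\|\le\varepsilon$. Products then carry no information, and only evaluations count as queries. In part 2 take $\bar H=H$ and count every operation as a query.

We choose $R$ by the usual resisting-oracle argument [23]. Suppose the algorithm makes at most $K$ queries, each consisting of a point and possibly a direction. After query $q$, fix the columns of $R$ indexed by the coordinates in $V_q$ but not in $V_{q-1}$. Choose them orthogonal to all earlier columns and to all vectors in queries $1,\dots,q$. After the algorithm stops, choose the remaining columns orthogonal to all query vectors and to the output. Dimension $3mN+2K+1$ suffices.

Then $R^\top$ maps the vectors of query $q$ into $V_{q-1}$. By Lemma 6(d), each answer depends only on columns already fixed, so the construction is consistent. The output satisfies $R^\top x\in V_K$ and does not solve the task. $\square$

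## 4 Conclusion

Adding momentum to Newton-MR preserves convergence for every Hessian error and makes the accuracy of the Hessian visible in the complexity. With a Hölder Hessian, the resulting method is optimal in evaluations and in operations simultaneously, both for stationarity and for $\theta$-PL minimization with $\theta<2$. For $\theta\ge(2+\nu)/(1+\nu)$, the optimal PL exponent is half that of gradient descent.

The lower bounds concern deterministic algorithms in high dimension. We have not counted storage for the Lanczos basis or for the points of a sweep, and we have not tested the method numerically. Lower bounds for randomized algorithms on the PL classes are left open.

## Appendix: Proof of Lemma 1

Suppose step $t$ does not return type $\mathtt{LC}$. Let $\Pi$ be the orthogonal projector onto $\mathcal K_t(M,b)$, and let $M_t$ be the restriction of $\Pi M$ to that subspace. Its spectrum lies in $(1/2,\|M\|]$. Put $s^\ast=M_t^{-1}b$, and let $s$ be the MINRES iterate, with residual $r=b-Ms$. If the subspace is invariant under $M$, then $r=0$ and the algorithm stops. A Lanczos breakdown therefore causes no difficulty.

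Let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$, and consider the classical residual polynomial
$$q(\xi)=\frac{1-\mathsf T_t(1-2\xi/\|M\|)}{2t^2\xi/\|M\|}.$$
It has degree $t-1$ and $q(0)=1$, and $|\xi q(\xi)|\le\|M\|/t^2$ on $[0,\|M\|]$. Since $M^jb=M_t^jb$ for $j\le t-1$, minimality of the residual gives
$$\|r\|\le\|q(M)b\|=\|M_tq(M_t)s^\ast\|\le\frac{\|M\|}{t^2}\|s^\ast\|.$$
Also $M_t(s^\ast-s)=\Pi r$, so $\|s^\ast\|\le\|s\|+2\|r\|$. Once $t^2\ge6\|M\|$, we obtain $\|r\|\le\|s\|/6+\|r\|/3$. Hence $\|r\|\le\|s\|/4$, and the algorithm returns type $\mathtt{SOL}$. $\square$
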